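# A Cubic Order Barrier for Local-Estimator Gradient Flows of the Inclusive KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's local-estimator flow approximates the Wasserstein gradient flow of the inclusive Kullback–Leibler (KL) divergence by fitting the driving force with a kernel-weighted polynomial. A higher degree $p$ gives a higher formal order of accuracy. We determine, in every dimension, how far $p$ can be raised before the uniform target becomes unstable. If a radially nonincreasing kernel satisfies $K(r)\ge K(0)(1-Lr)$ and has support radius $R$, every degree $p\ge C_d(LR)^3$ is unstable. We construct kernels that are stable at all degrees up to $c_d(LR)^3$. For exponentially decaying kernels of unbounded support, the sharp tail threshold is the convergence of $\int^\infty r^{-4}\log(1/K(r))\,dr$. The Gaussian and Laplace kernels are stable at every degree. Beyond the barrier, the nonlinear flow amplifies an initial error $e^{-1/h}$ to a KL divergence of order one in time $O(h)$, where $h$ is the bandwidth.

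## 1. Introduction

Inclusive KL inference seeks a probability measure $\mu$ that minimizes $\mathrm D_{\rm KL}(\mu_*|\mu)$ for a target $\mu_*$. The associated Wasserstein gradient flow is
$$\partial_t\mu=\operatorname{div}\big(\mu\,\nabla(1-\mu_*/\mu)\big).\tag{1.1}$$
Its velocity involves a density ratio and cannot be evaluated from samples. Zhu [18, Section 7] replaces $\nabla(1-\mu_*/\mu)$ by the slope of a local linear regression, which can be computed from samples of $\mu$ and $\mu_*$. That paper also proposes local polynomials of higher degree. It raises the possibility that standard regression theory yields approximation results for these flows, and leaves their analysis open.

For a fixed smooth function, regression of any degree is consistent with essentially any kernel. In a flow, the estimate is fed back into the density, so an error of the wrong sign at a single frequency is amplified. Which kernels allow the degree to be raised, and how far? We show that a cubic law governs how localized such a kernel can be.

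**Overview of main results.** At the uniform target, the degree-$p$ flow damps the Fourier mode $k$ at rate $|k|^2M_{K,p}(h|k|)$, for an explicit symbol $M_{K,p}$ (Proposition 3.1). We call $(K,p)$ *stable* if $M_{K,p}\ge0$. Without stability, the nonlinear flow fails to approximate (1.1) in KL divergence as $h\to0$ (Proposition 3.3).

Our main result is an order barrier (Theorem 4.1) together with a matching construction (Theorem 6.1). Among kernels with slope $L$ and support radius $R$, for large $\Lambda$,
$$c_d\Lambda^3\ \le\ \max\{p:\ (K,p)\text{ is stable for some }K\text{ with }LR\le\Lambda\}\ \le\ C_d\Lambda^3 .$$

For kernels of unbounded support, the same theorems give a sharp integral test. Tails $O(e^{-r^a})$ are compatible with stability at all degrees for every $a<3$, and are incompatible with it for $a=3$.

Finally, Theorem 5.1 proves stability at every admissible degree for a class that contains the Gaussian, Laplace and Student-$t$ kernels.

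## 2. Preliminaries

**Notation.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure and take $\mu_*\equiv1$. Densities are extended periodically to $\mathbb R^d$. Implicit constants may depend on $d$. We set
$$\nu=\tfrac d2,\qquad\gamma=\tfrac{d+1}2,\qquad j_\nu(s)=\Gamma(\nu+1)(2/s)^\nu J_\nu(s).$$
The function $j_\nu(|\xi|)$ is the mean of $e^{i\xi\cdot y}$ over the unit ball of $\mathbb R^d$, and also over the unit sphere of $\mathbb R^{d+2}$. The standard facts we use about Bessel, Laguerre and Airy functions are in [11].

**Kernels.** A *kernel* is a function $K(y)=K(|y|)$ whose profile is nonnegative and nonincreasing, with $K(0)=K(0+)=1$. Its *slope* is
$$L=\sup_{r>0}\frac{1-K(r)}r ,$$
which is at most its Lipschitz constant. If $K$ has support radius $R$, the product $LR$ is invariant under dilation. A degree $p\ge1$ is *admissible* if $\int_{\mathbb R^d}|y|^{2p}K\,dy<\infty$.

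**Local-estimator flows.** We use the population version of the estimator in [18].

**Definition 2.1.** The local-estimator flow of degree $p$ and bandwidth $h$ is
$$\partial_t\mu=\operatorname{div}(\mu\,\hat\theta_1),\qquad\hat\theta_1(x)=\nabla\hat\varphi_x(0),\tag{2.1}$$
where
$$\hat\varphi_x=\operatorname*{argmin}_{\deg\varphi\le p}\int_{\mathbb R^d}\Big(1-\frac{\mu_*}{\mu}(x+y)-\varphi(y)\Big)^2K(y/h)\,\mu(x+y)\,dy .$$

## 3. Local-estimator gradient flows: stability

Let $n$ be the largest odd integer not exceeding $p$, and put $w(x)=|x|^{2\gamma}K(|x|)$ for $x\in\mathbb R$. Let $q$ be the unique polynomial of degree less than $n$ such that
$$\int_{\mathbb R}q\,\varphi\,w\,dx=\varphi(0)\qquad\text{whenever }\deg\varphi<n.\tag{3.1}$$
This polynomial is even. Define the *symbol*
$$M(\xi)=M_{K,p}(\xi)=\int_{\mathbb R}j_\nu(\xi x)\,q(x)\,w(x)\,dx,\qquad\xi\ge0.\tag{3.2}$$
It is continuous, with $M(0)=1$ and $M(\infty)=0$. Replacing $K$ by $K(\cdot/s)$ replaces $M(\xi)$ by $M(s\xi)$.

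**Proposition 3.1 (Linearized flow).** *The linearization of (2.1) at $\mu=1$, written for $\mu=1+f$, is*
$$\partial_t\hat f(k)=-|k|^2M(h|k|)\hat f(k).$$

**Definition 3.2.** The pair $(K,p)$ is *stable* if $M_{K,p}\ge0$.

A stable linearized flow is a contraction on $L^2$. By dominated convergence, it tends as $h\to0$ to the heat flow, which is the linearization of (1.1). In the unstable case the nonlinear flow itself fails.

**Proposition 3.3 (Nonlinear instability).** *If $(K,p)$ is not stable, there are $C,\delta>0$ with the following property. For every small $h$ there are an integer $k\le C/h$ and a time $t_h\le Ch$ such that the solution of (2.1) with $\mu_0=1+e^{-1/h}\cos(kx_1)$ exists on $[0,t_h]$ and*
$$\mathrm D_{\rm KL}(\mu_*|\mu_{t_h})\ge\delta .$$

These initial data converge to the target in $C^\infty$. Along (1.1), their KL divergence remains $O(e^{-2/h})$ for all time.

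## 4. Order barrier: localized kernels

**Theorem 4.1 (Cubic order barrier).** *Let $K$ be a kernel with finite slope $L$. Then*
$$\inf_\xi M_{K,p}(\xi)\le-\tfrac14$$
*in each of the following cases.*

1. *$K$ has support radius $R$ and $p\ge C_d(LR)^3$, where $C_d$ depends only on $d$.*
2. *$K$ is positive, is $C^1$ for large $r$, is $O(e^{-cr})$ for some $c>0$, and satisfies*
$$\int_1^\infty\frac{\log(1/K(r))}{r^4}\,dr=\infty;\tag{4.1}$$
*and $p$ is sufficiently large, depending on $K$ and $d$.*

The first case requires no smoothness beyond $L<\infty$. It covers Wendland's positive definite kernels [16], so the positive-definiteness condition used elsewhere in [18] does not prevent instability. It also covers the Gaussian kernel with any nonincreasing compactly supported cutoff of finite slope.

The mechanism is as follows. The function $qw$ oscillates with a local frequency close to $N+\kappa x^2$, and localization of the kernel forces $\kappa\gtrsim p/R^3$. Once $\kappa\gg L^3$, this drift in frequency takes effect before the kernel has begun to decay. Near $\xi=N$, averages of the symbol then follow the profile
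$$\mathcal A(t)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(x^3/3-tx)}x\,dx=\int_t^\infty\operatorname{Ai}(-s)\,ds .\tag{4.2}$$
At the first zero $t_1=2.338\ldots$ of $\operatorname{Ai}(-t)$, one has $\mathcal A(t_1)=-0.274\ldots$. The proof is in Appendix C.

## 5. Stability at every degree

A *Bernstein function* vanishing at zero has the form
$$f(u)=bu+\int_0^\infty(1-e^{-su})\,\mathsf m(ds),\qquad b\ge0,\quad\mathsf m\ge0 .$$
Equivalently, $f(0)=0$ and $f'$ is completely monotone.

**Theorem 5.1.** *Let $K(r)=e^{-f(r^2)}$ for such an $f$. For every admissible $p$, the symbol $M_{K,p}$ is nonincreasing and takes values in $[0,1]$.*

Examples are $e^{-r^a}$ for $0<a\le2$, the Student-$t$ kernels $(1+r^2)^{-a}$, and the Matérn kernel $(1+r)e^{-r}$. For the last one, $f'(u)=1/(2+2\sqrt u)$.

## 6. Sharpness of the cubic law

The kernels in Theorem 5.1 decay no faster than a Gaussian. The next result closes the gap between Gaussian decay and (4.1).

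**Theorem 6.1.**

1. *There is $c_d>0$ such that, for every sufficiently large $R$, some continuous kernel with slope at most $1$ and support radius at most $R$ satisfies $M_{K,p}>0$ for all $p\le c_dR^3$.*
2. *Let $W\ge0$ be nondecreasing with $\int_1^\infty W(r)r^{-4}dr<\infty$. Some positive $C^1$ kernel with slope at most $1$ satisfies $K\le e^{-W}$ for large $r$, and $M_{K,p}>0$ for all $p$.*

Both parts come from one explicit family. For a positive measure $\lambda$ on $[2,\infty)$, put
$$K_\lambda(r)=(1+r)\,e^{-r-v_0(r)},\qquad v_0(r)=\int_0^r\!\!\int\frac{y^3}{y^2+s^2}\,d\lambda(s)\,dy .\tag{6.1}$$

**Proposition 6.2.** *There is $\varepsilon=\varepsilon_d\in(0,1)$ such that $\int s^{-1}d\lambda\le\varepsilon$ implies*
$$M_{K_\lambda,p}(\xi)\ge\varepsilon(1+\xi)^{-d-5}\qquad\text{for all }p\ge1,\ \xi\ge0.$$

The Matérn factor contains a term $r^3/3$, which is not smooth at the origin of $\mathbb R^d$. This term gives the symbol a positive algebraic tail. We show that the tail dominates the oscillations caused by $v_0$, uniformly in the degree.

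## 7. Further related works and discussions

Local regression estimates of gradient-flow velocities appear in [18, 19] and in Liu et al. [8]. Quantitative convergence results for MMD and related interaction flows are proved in [2, 7]. Stéphanovitch and Aamari [14] use Fourier analysis to prove slow convergence of Gaussian and Laplace drifting flows at a fixed bandwidth. Our question concerns the sign of the damping rate as the regression degree varies.

Frequency responses of local polynomial filters are classical; see the survey [4]. The Gaussian case of Theorem 5.1 amounts to the known formula for Gaussian-based higher-order kernels [15]. Schmid, Rath and Diebold [12] discuss the poor high-frequency suppression of Savitzky–Golay filters and improve it by windowing. Theorem 4.1 shows that, for the continuous derivative filter, no fixed compactly supported monotone window of finite slope removes the negative lobe at high degree. Sidorenko and Riedel [13] characterize the filters that arise from weighted regression by their sign changes in physical space. We know of no earlier version of the cubic barrier, the test (4.1), or the matching constructions.

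Several of our tools are established ones. The differential system in Lemma B.1 is a form of the ladder relations for orthogonal polynomials [1]. The moment identity in that lemma is a standard fact about de Branges spaces [3]. The key step for Theorem 5.1 is the criterion of Wilson and Micchelli for nonnegative connection coefficients [17, 9], with the positivity theorem of Karlin and McGregor [5]. We include the short proofs needed. Asymptotics for regular exponential weights are developed in [6], whereas the barrier requires estimates that are uniform over monotone weights.

The positive results here concern the linearization at the uniform target. They do not assert nonlinear convergence for general targets. The instability in Proposition 3.3 occurs at wavelength of order $h$, so it is visible in KL divergence and total variation but does not exclude weak convergence.

## Appendix A. Additional derivations and proofs

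**Proof of Proposition 3.1.** By scaling, take $h=1$. For $\mu=1+f$, the normal equations are
$$\int\hat\varphi_x(y)\,y^\alpha K(y)\,(1+f(x+y))\,dy=\int y^\alpha K(y)f(x+y)\,dy,\qquad|\alpha|\le p.\tag{A.1}$$
To first order in $f$, the slope is $\mathcal Gf(x)=\int\mathbf g(y)K(y)f(x+y)\,dy$. Here $\mathbf g$ is the unique vector polynomial of degree at most $p$ with $\int\mathbf gK\varphi=\nabla\varphi(0)$ for $\deg\varphi\le p$.

We claim that $\mathbf g(y)=2d\,|S^{d-1}|^{-1}y\,q(|y|)$. With this choice, the divergence theorem gives
$$\int\mathbf gK\varphi\,dy=2\int_0^\infty q(r)w(r)\Big(\frac1{|B_r|}\int_{B_r}\nabla\varphi\Big)dr .$$
If $\deg\varphi\le p$, the bracket is an even polynomial in $r$ of degree less than $n$, so (3.1) proves the claim. Taking $\varphi=e^{ik\cdot y}$ shows that $\mathcal G$ has symbol $ikM(|k|)$. ∎

**Proof of Proposition 3.3.** Rescale space by $h$ and time by $h^2$, and consider functions of $x_1$ only.

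Since $K$ is monotone, $y^\alpha K$ has bounded variation for $|\alpha|\le2p$. The convolutions in (A.1) therefore gain one derivative. For $f$ small in $H^2$, the first component of the slope is an analytic map $H^2\to H^3$ of the form
$$\theta=\mathcal G_1f+\mathcal N(f),\qquad\|\theta\|_{H^3}\lesssim\|f\|_{H^2},\qquad\|\mathcal N(f)\|_{H^3}\lesssim\|f\|_{H^2}^2 .$$
On a small $H^2$ ball it is also Lipschitz from $L^2$ to $H^1$. The usual iteration for transport equations thus gives a unique $H^2$ solution of $\partial_tf=\partial_1((1+f)\theta)$, which continues as long as it stays small.

The gain of a derivative also shows that $\omega_*=\sup_\xi(-\xi^2M(\xi))$ is finite. By assumption it is positive. Choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $\omega=-\xi^2M(\xi)\ge\frac23\omega_*$. For small $h$, choose an integer $k$ with $\xi=hk\in I$. We take norms over one period $2\pi/\xi$, so all constants are uniform in $h$.

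Write $f=a\cos(\xi x_1)+g$, where $a(t)=e^{-1/h+\omega t}$ and $g(0)=0$. While $\|g\|_{H^2}\le a$ and $a$ is small,
$$\partial_tg=\partial_1\mathcal G_1g+\theta\,\partial_1g+O_{H^2}(a^2).$$
Integration by parts bounds $\langle\theta\partial_1g,g\rangle_{H^2}$ by $Ca\|g\|_{H^2}^2$. Hence
$$\frac d{dt}\|g\|_{H^2}\le\omega_*\|g\|_{H^2}+Ca^2 .$$
Since $2\omega-\omega_*\ge\omega_*/3$, this gives $\|g\|_{H^2}\le C'a^2$.

The estimate therefore persists until $a$ reaches a small constant $a_*$ independent of $h$. This takes rescaled time $O(1/h)$, which is original time $O(h)$. At that time $\|f\|_{L^1}\gtrsim a_*$, and Pinsker's inequality concludes the proof. ∎

**Proof of Theorem 5.1.** For a measure $m$ on $(0,\infty)$, let $\varpi_i$ be its orthonormal polynomials, signed so that $\varpi_i(0)>0$. Their leading coefficients have sign $(-1)^i$. Call a bounded function *$m$-positive* if all its coefficients in this basis are nonnegative.

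We have $j_\nu'(s)=-s\,j_{\nu+1}(s)/(2\nu+2)$. By (3.1), $q(x)$ is a positive multiple of $\varpi_{(n-1)/2}(x^2)$ for the measure $dm=u^{\nu+1}K(\sqrt u)\,du$. Thus $M'(\xi)\le0$ at all degrees if $g_\xi(u)=j_{\nu+1}(\xi\sqrt u)$ is $m$-positive. For Gaussian kernels this follows, after scaling, from
$$\int_0^\infty g_\xi(u)L_i^{(\nu+1)}(u)\,u^{\nu+1}e^{-u}du=\Gamma(\nu+2)\,e^{-\xi^2/4}\frac{(\xi^2/4)^i}{i!}.$$

*Claim.* If $m$ has an exponential moment and $f$ is a Bernstein function, then every $m$-positive function is $\tilde m$-positive, where $\tilde m=m/(1+f)$.

The $l\times l$ matrix $\mathsf J=(\int u\tilde\varpi_i\tilde\varpi_j\,d\tilde m)$ has nonpositive off-diagonal entries. Hence $e^{-s\mathsf J}$ has nonnegative entries for $s>0$. These entries are the $l$-point Gauss quadratures of $e^{-su}\tilde\varpi_i\tilde\varpi_j$. The moment problem is determinate, so letting $l\to\infty$ gives $\int e^{-su}\tilde\varpi_i\tilde\varpi_j\,d\tilde m\ge0$.

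It follows that the positive definite matrix $\mathsf G=(\int(1+f)\tilde\varpi_i\tilde\varpi_j\,d\tilde m)_{i,j\le k}$ has nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Write $\varpi_k=\sum_{i\le k}a_i\tilde\varpi_i$. Then $a_k>0$ and $\mathsf Ga=e_k/a_k$, so every $a_i\ge0$. The expansion of a bounded function in the $\varpi_k$ converges in $L^2(m)$, hence in $L^2(\tilde m)$. This proves the claim.

Applying the claim $l$ times shows that the kernel $e^{-\epsilon r^2}(1+f(r^2)/l)^{-l}$ has nonincreasing symbols. Let $l\to\infty$ and then $\epsilon\to0$. For admissible $p$, the relevant moments converge, and so do $q$ and $M$. Finally, $M(0)=1$ and $M(\infty)=0$. ∎

## Appendix B. Estimates for orthogonal polynomials

From now on all kernels decay at least exponentially. Integrals in $y$ without limits are over $\mathbb R$.

Let $P,Q$ be real orthogonal polynomials for $w$ of degrees $n,n-1$. Then $P$ is odd and $Q$ is even. Normalize them so that $Q(0)>0$ and the reproducing kernel of the polynomials of degree less than $n$ is
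$$\Pi(z,y)=\frac{P(z)Q(y)-Q(z)P(y)}{z-y}.$$
In particular,
$$q(y)=Q(0)\frac{P(y)}y,\qquad\int\frac{PQ}y\,w\,dy=1.\tag{B.1}$$
Set $E=Q+iP$ and $F=Q-iP$. Since $\Pi(z,\bar z)>0$, we have $|E|\le|F|$ and $F\ne0$ in the closed upper half-plane.

Let $\sigma$ be the even positive measure with $d\sigma=-y^{2\gamma+1}dK$ on $y>0$. Thus $-y\,dw=d\sigma-2\gamma w\,dy$. Define
$$G_P(t)=\int\frac{P^2w\,dy}{y^2+t^2},\qquad G_Q(t)=\int\frac{Q^2w\,dy}{y^2+t^2},\qquad G=G_P+G_Q,$$
$$\tau(t)=\int\frac{yPQ\,w\,dy}{y^2+t^2},\qquad\rho(t)=\frac{P(it)}{iQ(it)}>0,\qquad S(t)=\int\frac{t^2|E|^2\,d\sigma}{y^2(y^2+t^2)}.$$
Integration by parts and orthogonality give
$$\int\frac{P^2}{y^2}d\sigma=(d+2)G_P(0)=(d+2)\frac{P'(0)}{Q(0)},\qquad\int\frac{Q^2}{y^2}d\sigma=d\,G_Q(0),\qquad\int\frac{PQ}y\,d\sigma=n+2\gamma.\tag{B.2}$$
We use the remaining freedom $(P,Q)\mapsto(aP,Q/a)$ to make the first two integrals equal, and call their common value $N$. Then $S$ increases from $0$ to $2N$.

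**Lemma B.1.**

(a) *For $t>0$, $tG_P=\rho\tau$ and $tG_Q=(1-\tau)/\rho$. In particular $0<\tau<1$.*

(b) *The measures $w\,dy$ and $dy/(\pi|F|^2)$ have the same moments up to order $2n-2$.*

(c) *Fix $z\notin\mathbb R$ and $\Psi_*\in\mathbb C$. With $d\sigma_*=d\sigma-\Psi_*w\,dy$, put*
$$A_P=\int\frac{P^2\,d\sigma_*}{y^2-z^2},\qquad A_Q=\int\frac{Q^2\,d\sigma_*}{y^2-z^2},\qquad B=z\int\frac{PQ\,d\sigma_*}{y(y^2-z^2)}.$$
*Then, at $z$,*
$$P'=A_PQ-\Big(B+\frac{2\gamma-\Psi_*}z\Big)P,\qquad Q'=BQ-A_QP.\tag{B.3}$$

*Proof.* For (a), expand the identities $\int\Pi(it,y)Pw\,dy=0$ and $\int\Pi(it,y)Qw\,dy=Q(it)$, using parity.

For (b), let $\deg\varphi<n$ and $\operatorname{Im}z>0$. By residues,
$$\int\frac{\Pi(z,y)\varphi(y)}{\pi|F(y)|^2}dy=\frac1{2\pi i}\int\Big(\frac{F(z)}{F(y)}-\frac{E(z)}{E(y)}\Big)\frac{\varphi(y)\,dy}{y-z}=\varphi(z).$$
The two inner products have the same reproducing kernel, so they coincide on these polynomials.

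For (c), reproduction, integration by parts and orthogonality give $P'(z)=-\int P\,\Pi(z,\cdot)\,dw$, and likewise for $Q$. Substitute $-y\,dw=d\sigma_*-(2\gamma-\Psi_*)w\,dy$. The $w\,dy$ terms are evaluated by
$$\int\frac Py\,\Pi(z,y)\,w\,dy=\frac{P(z)}z,\qquad\int\frac Qy\,\Pi(z,y)\,w\,dy=0.$$
The second identity holds because $Qw/y$ is odd and $(\Pi(z,y)-\Pi(z,0))/y$ has degree at most $n-2$. Expanding $\Pi$ in the $\sigma_*$ terms gives (B.3). ∎

Suppose that $w$ continues analytically from an interval of $(0,\infty)$, and choose $\Psi_*=2\gamma-zw'/w$. Then $U=\sqrt w\,E$ and $V=\sqrt w\,F$ satisfy
$$U'=i\Theta U+g_+V,\qquad V'=-i\Theta V+g_-U,\tag{B.4}$$
where
$$\Theta=\frac{A_P+A_Q}2,\qquad g_\pm=\frac{w'}{2w}+B\pm\frac i2(A_P-A_Q).$$
On the real interval, $V=\bar U$ and $\Theta$ is real. We write $g_+=\gamma/x+b$ there.

**Lemma B.2.**

(a) *There is $\eta=\eta_d\in(0,1)$ such that, if $\delta(t):=\sqrt{S(t)/N}+1/(Nt)\le\eta$, then $|tG(t)-1|\le\min\{1,C\delta(t)\}$.*

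(b) *Consider a sequence with $n\to\infty$ in which every moment of $w$ converges to that of the weight of an exponentially decaying kernel. Then $N\to\infty$.*

(c) *If $tG(t)\to1$ for every $t>0$ along a sequence, then $|E|^2w\,dy\to dy/\pi$ vaguely.*

*Proof.* (a) Use (B.3) with $\Psi_*=0$ and $z=it$. We have $N-S\le A_P,A_Q\le N$, and Cauchy–Schwarz gives $|B|\le\sqrt{NS}$. Moreover,
$$\rho'=A_P-2(iB+\gamma/t)\rho-A_Q\rho^2 .$$
On $[t/2,t]$, the function $\mathsf r=(1-\rho)/(1+\rho)\in(-1,1)$ therefore satisfies $\mathsf r'=-2N\mathsf r+O(N\delta(t))$. Hence $|\mathsf r(t)|\le e^{-Nt}+C\delta(t)\lesssim\delta(t)$. By Lemma B.1(a), $tG(t)$ lies between $\rho$ and $1/\rho$.

(b) The residues of $Q/P$ are positive, so $\rho(1)\le P'(0)/Q(0)\le N$. By (B.3),
$$\sum_{Q(x)=0}\frac1{1+x^2}=\frac d{dt}\log Q(it)\Big|_{t=1}=iB(i)+A_Q(i)\rho(1)\le2N+N^2 .$$
The limiting weight is moment determinate, so the Gauss quadrature measures on the zeros of $Q$ converge weakly to it. The number of zeros in $(-1,1)$ must therefore diverge.

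(c) The even measures $|E|^2w\,dy/(1+y^2)$ have bounded mass. Any weak limit $m$ on $\mathbb R\cup\{\infty\}$ satisfies $\int\frac{1+y^2}{t^2+y^2}dm=1/t$ for all $t>0$. Uniqueness of the Stieltjes transform gives $dm=dy/(\pi(1+y^2))$. ∎

**Lemma B.3 (The symbol near $\xi=N$).** *Consider a sequence with $N\to\infty$ and $tG(t)\to1$ for every $t>0$. Suppose that, for each $X$, eventually (B.4) holds on $(0,X]$, and $\log K$, $\Theta-N$ and $b/\sqrt N$ are uniformly bounded there together with their first derivatives. Suppose also that, pointwise, $K\to K_\infty$ and*
$$\vartheta_N(x):=\int_0^x\Big(\Theta-N-\frac{|b|^2}{2N}\Big)\longrightarrow\vartheta(x).$$
*Then $Q(0)\asymp N^\gamma$, and $|U|^2\to1/\pi$ locally uniformly on $(0,\infty)$. For every even, compactly supported Lipschitz function $\chi$ with $\chi(0)=1$,*
$$\int\chi(x)\,j_\nu((N+t)x)\,qw\,dx\longrightarrow\frac12+\frac1\pi\int_0^\infty\chi\sqrt{K_\infty}\,\frac{\sin(\vartheta(x)-tx)}x\,dx,\tag{B.5}$$
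*locally uniformly in $t\in\mathbb R$.*

*Proof.* The function $\mathcal J(s)=\sqrt{\pi s/2}\,(J_\nu(s)+iJ_{\nu+1}(s))$ is bounded and Lipschitz on $[0,\infty)$. It satisfies
$$\mathcal J'=i\mathcal J+\frac\gamma s\bar{\mathcal J},\qquad\operatorname{Re}\mathcal J=c_\gamma s^\gamma j_\nu(s),\qquad\mathcal J=e^{i(s-\gamma\pi/2)}+O(1/s).$$
Define $a>0$ by $Q(0)=ac_\gamma N^\gamma$, and put $T=N^{1/(2\gamma+4)}$. We first prove
$$U(x)=a\big[\mathcal J(Nx)e^{i\vartheta_N(x)}+O(1/T)\big]\qquad\text{on }(0,X].\tag{B.6}$$

On $(0,T/N]$, the function $u=U/x^\gamma$ solves
$$u'=iNu-\frac{2i\gamma}x\operatorname{Im}u+O(\sqrt N\,|u|).$$
Without the last term, this equation does not increase the modulus of a solution, and it is solved by $a\mathcal J(Nx)/x^\gamma$, which has the same initial value. Consequently $|U-a\mathcal J(Nx)|\lesssim aT^{\gamma+1}N^{-1/2}=a/T$.

On $[T/N,X]$, put
$$\omega=(\Theta^2-|g_+|^2)^{1/2},\qquad\beta=\frac{ig_+}{\Theta+\omega}.$$
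Both $\sup|\beta|$ and $\int|\beta'|$ are $O(1/T)$. Substitute $U=Z+\beta\bar Z$. The defect $D=Z'-i\omega Z$ satisfies $D+\beta\bar D=-\beta'\bar Z$, so $|D|\le2|\beta'||Z|$. Expanding the square root gives
$$\int_{T/N}^x\omega=Nx-T+\vartheta_N(x)+O(1/T).$$
Grönwall's inequality and matching at $T/N$ prove (B.6). Lemma B.2(c) then gives $a^2\to1/\pi$.

With $\xi=N+t$, the left side of (B.5) equals
$$2a(N/\xi)^\gamma\int_0^\infty\chi\sqrt K\,\operatorname{Re}\mathcal J(\xi x)\,\operatorname{Im}U(x)\,\frac{dx}x .$$
The error in (B.6) contributes $O(T^{-1}\log N)$. Up to $o(1)$, the range $x\le N^{-1/2}$ contributes $\pi a^2\int_0^{\sqrt N}J_\nu J_{\nu+1}\,ds$, which tends to $1/2$. For $x\ge N^{-1/2}$,
$$2\operatorname{Re}\mathcal J(\xi x)\operatorname{Im}\big(\mathcal J(Nx)e^{i\vartheta_N}\big)=\sin(\vartheta_N-tx)+\sin\big((2N+t)x+\vartheta_N-\gamma\pi\big)+O\Big(\frac1{Nx}\Big).$$
The last two terms contribute $O(N^{-1/2})$, the middle one after an integration by parts. Dominated convergence applies to the first, since $|\vartheta_N(x)|\lesssim x$. ∎

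## Appendix C. Proof of the order barrier

**Proof of Theorem 4.1.** Dilate so that $L=1/2$. In case 1, take any sequence of kernels and degrees with $n/R^3\to\infty$. In case 2, fix $K$ and take any sequence $n\to\infty$. It suffices to find a subsequence along which $\limsup\,\inf_\xi M\le\mathcal A(t_1)$.

Let $\tilde K$ equal $1$ on $[0,1]$ and $K$ elsewhere. Write $\tilde w,\tilde q$ for its weight and polynomial. In this proof, all objects from Appendix B refer to $\tilde K$. The measure $\sigma$ is supported in $|y|\ge1$. Put
$$\kappa=\frac12\int\frac{|E|^2}{y^4}\,d\sigma,\qquad\text{so that}\qquad\kappa\le N,\quad S(t)\le2\kappa t^2 .$$

*Step 1: $\kappa\to\infty$.* In case 1, the last identity in (B.2) gives
$$\kappa\ge R^{-3}\int\frac{|PQ|}{|y|}\,d\sigma\ge\frac n{R^3}.$$
In case 2, $N\to\infty$ by Lemma B.2(b). If $\kappa$ were bounded along a subsequence, parts (a) and (c) of that lemma would give $|E|^2\tilde w\,dy\to dy/\pi$ vaguely. With $v=-\log K$, we have $d\sigma=yv'\tilde w\,dy$ for $y\ge r_0$, where $v'$ is continuous and nonnegative. Hence
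$$\liminf\kappa\ge\frac1\pi\int_{r_0}^\infty\frac{v'(y)}{y^3}\,dy=\frac3\pi\int_{r_0}^\infty\frac{v(y)-v(r_0)}{y^4}\,dy=\infty,$$
a contradiction.

*Step 2: the Airy limit.* Put $\ell=\kappa^{-1/3}\to0$, and replace $K,\tilde K$ by $K(\ell\,\cdot),\tilde K(\ell\,\cdot)$. This multiplies $N$ by $\ell$ and $\kappa$ by $\ell^3$. In the new variables,
$$\kappa=1,\qquad N\ge\ell^{-2},\qquad\tilde K=1\text{ on }[0,1/\ell],\qquad K(x)\ge1-\ell x/2 .$$
Thus $\delta(t)\le\sqrt2\,\ell t+\ell^2/t$, and Lemma B.2(a) gives $tG(t)\to1$. At $t=\eta/(2\ell)$, the same lemma gives $G(t)\le2/t$, and so
$$\int_{|y|\le1/\ell}P^2\tilde w\,dy\lesssim1/\ell.\tag{C.1}$$

On $(0,1/\ell)$, equation (B.4) holds with $\Psi_*=0$. The two integrals $\int P^2y^{-4}d\sigma$ and $\int Q^2y^{-4}d\sigma$ sum to $2$. Applying Cauchy–Schwarz with the smaller one gives $\int|PQ||y|^{-3}d\sigma\le\sqrt N$. Expanding $(y^2-x^2)^{-1}$, we obtain in $C^1[0,X]$
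$$\Theta-N=x^2+O(\ell^2),\qquad A_P-A_Q=O(1),\qquad\frac B{\sqrt N}=\beta_Nx+O(\ell^2),\qquad|\beta_N|\le1.$$
Pass to a subsequence along which $\beta_N$ converges. Lemma B.3 applies with $K_\infty=1$ and
$$\vartheta(x)=\kappa_*x^3/3,\qquad\kappa_*=1-\tfrac12\lim\beta_N^2\in[\tfrac12,1].$$

Let $\chi$ be the profile of a smooth, compactly supported, radial positive definite function on $\mathbb R^{d+2}$, with $\chi(0)=1$. For fixed $\Lambda>0$ and $t=\kappa_*^{1/3}t_1$, set
$$\psi(x)=\chi(|x|/\Lambda)\,j_\nu((N+t)x).$$
Then
$$\int\psi\,\tilde q\,\tilde w\,dx\longrightarrow\mathcal A_\Lambda:=\frac12+\frac1\pi\int_0^\infty\chi(x/\Lambda)\frac{\sin(\kappa_*x^3/3-tx)}x\,dx .\tag{C.2}$$
Since $\chi$ has bounded variation and the improper integral (4.2) converges, $\mathcal A_\Lambda\to\mathcal A(t_1)$ as $\Lambda\to\infty$.

*Step 3: return to $K$.* Write $\tilde w=(1+e)w$, where $0\le e\le\ell|x|\,\mathbf 1_{|x|\le1/\ell}$. Let $\Delta=q-\tilde q$. Applying (3.1) for both weights gives
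$$\int\Delta^2w=\Delta(0)-\int\tilde q\,\Delta\,w=\int e\,\tilde q\,\Delta\,w.$$
By (B.1), (C.1) and $Q(0)\asymp N^\gamma$,
$$\|\Delta\|_{L^2(w)}\le\|e\tilde q\|_{L^2(w)}\lesssim\sqrt\ell\,N^\gamma .$$
Also $\|\psi\|_{L^2(w)}\lesssim_\Lambda N^{-\gamma}$, because $|j_\nu(s)|\lesssim|s|^{-\gamma}$. Since $qw-\tilde q\tilde w=(\Delta-e\tilde q)w$, the limit (C.2) also holds for $\int\psi qw$.

Finally, $\psi$ is a product of radial positive definite functions on $\mathbb R^{d+2}$, and $\psi(0)=1$. By Bochner's theorem, $\psi(x)=\int j_\nu(\xi x)\,dm(\xi)$ for a probability measure $m$ on $[0,\infty)$. Therefore
$$\inf M\le\int M\,dm=\int\psi\,q\,w\,dx\longrightarrow\mathcal A_\Lambda .$$
Letting $\Lambda\to\infty$ completes the proof. ∎

## Appendix D. Proof of sharpness

**Proof of Proposition 6.2.** Take any sequence of pairs $(\lambda,n)$ with $\epsilon:=\int s^{-1}d\lambda\to0$. It suffices to show that a subsequence satisfies $M(\xi)\ge c(1+\xi)^{-d-5}$ for some fixed $c>0$.

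Since $0\le v_0\le\epsilon r^3/6$, the kernels converge to $K_\infty=(1+r)e^{-r}$, together with all moments. In Steps 1–5 we assume $n\to\infty$, so that $N\to\infty$ by Lemma B.2(b). We have $d\sigma=\Psi(|y|)w\,dy$, where
$$\Psi(r)=\frac{r^2}{1+r}+\Psi_0(r),\qquad\Psi_0(r)=\int\frac{r^4\,d\lambda(s)}{r^2+s^2}.$$

*Step 1: the contribution of $\lambda$ is small.* Put
$$\kappa_0=\int G(s)\,d\lambda(s)=\int\Psi_0\,y^{-4}|E|^2w\,dy<\infty .$$
We claim that $\kappa_0\to0$. Directly from the definitions,
$$S(t)\le t^2\big(G(t)+\kappa_0\big).\tag{D.1}$$
Splitting at $|y|=1$ and using (B.2) also gives $S(t)\le t^2(2G(0)+2N)\lesssim Nt^2$.

Define $t_*$ by $S(t_*)=\eta^2N/4$. Then $t_*\ge c_0$ for a constant $c_0\in(0,1)$. For large $N$, Lemma B.2(a) gives $G(t)\le2/t$ on $[c_0,t_*]$.

Put $\Lambda=4/\eta$ and $Y=\Lambda t_*$. Since $G$ decreases, $G(s)\le2\Lambda/s$ on $[c_0,Y]$. For $s>Y$, splitting at $|y|=Y$ gives
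$$G(s)\le\frac{2Y^2G(Y)}{s^2}+\frac1{Y^2}\int\frac{y^2|E|^2w\,dy}{y^2+s^2}.$$
The first term is at most $4\Lambda/s$. The second has $\lambda$-integral at most $2N/Y^2=S(t_*)/(2t_*^2)$. Together with (D.1), this yields
$$\kappa_0\le4\Lambda\epsilon+\frac1{t_*}+\frac{\kappa_0}2 .$$
In particular $\kappa_0$ is bounded. Then (D.1) at $t_*$ forces $t_*\to\infty$, and hence $\kappa_0\to0$. By (D.1) and monotonicity, $S(t)$ is bounded for each fixed $t$. Thus $tG(t)\to1$ for every $t>0$.

*Step 2: frequencies near $N$.* We use (B.4) with $\Psi_*=\Psi(z)$. On $(0,\infty)$, let $d\alpha=\frac2\pi\frac{s^2}{1+s^2}ds$, so that
$$\frac1{1+r}=\int\frac{d\alpha(s)}{r^2+s^2}.$$
Computing the divided difference $(\Psi(|y|)-\Psi(x))/(y^2-x^2)$ and using (B.1), we find for $x>0$
$$\begin{aligned}A_P(x)-N&=\int\frac{x^2G_P(s)}{x^2+s^2}\,(s^2d\lambda-d\alpha),\\ B(x)&=x\int\tau\,d\lambda+\int\frac{x(1-\tau(s))}{x^2+s^2}\,(d\alpha+x^2d\lambda).\end{aligned}\tag{D.2}$$
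The formula for $A_Q$ is the same with $G_Q$ in place of $G_P$.

We have $0<\tau<1$, and Cauchy–Schwarz gives
$$\int\tau\,d\lambda=\int\Psi_0\,y^{-3}PQ\,w\,dy\le\sqrt{N\kappa_0}.$$
Moreover $G(s)\le G(1)\max\{1,s^{-2}\}$, so $G\,d\alpha\lesssim ds$. These bounds verify the hypotheses of Lemma B.3, with $b/\sqrt N\to0$ and, by dominated convergence,
$$\vartheta(x)=\frac12\int\Big(\arctan\frac xs-\frac xs\Big)d\alpha(s).$$
Since $\log K_\infty=-\frac12\int\log(1+x^2/s^2)\,d\alpha$, it follows that
$$\sqrt{K_\infty(x)}\,e^{i\vartheta(x)}=\exp\int_0^\infty(e^{ixu}-1-ixu)\Big(\frac1{2u}\int e^{-su}d\alpha(s)\Big)du .$$
This is the characteristic function of an infinitely divisible random variable $\zeta$ with positive jumps. Such a variable is unbounded above.

The cutoff in (B.5) can be removed. Indeed, by Cauchy–Schwarz the range $|x|>X\ge1$ contributes at most $C\,G(1)^{1/2}(\int_X^\infty K_\infty)^{1/2}$. Fourier inversion now gives
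$$M(N+t)\longrightarrow\mathbb P(\zeta>t)>0,\qquad\text{locally uniformly in }t.\tag{D.3}$$

*Step 3: growth off the real axis.* On the half-strip $\operatorname{Re}z\ge0$, $0\le\operatorname{Im}z\le1$, we claim that
$$|\Theta-N|\lesssim1+|z|^2,\qquad|g_\pm|\lesssim|z|^{-1}+\sqrt N(1+|z|^2).\tag{D.4}$$
For the $\lambda$-terms in (D.2), use $|z^2+s^2|\gtrsim|z|^2+s^2$, valid for $s\ge2$. This also gives $|K'/K|\lesssim1+|z|^2$. The $\alpha$-terms come from the divided difference of $r^2/(1+r)$, which equals
$$\frac1{1+|y|}\Big(1-\frac{z^2}{(|y|+z)(1+z)}\Big).$$
The inner fraction is $O(\min\{1,|z|/(1+|y|)\})$. So these terms contribute $O(|z|G(1))$ to $A_P-N$ and $A_Q-N$. They contribute $O(|z|\sqrt{G_P(0)G_Q(1)})=O(|z|\sqrt N)$ to $B$. This proves (D.4).

Let $\Gamma$ be the segment $[i,1+i]$ followed by the curve $x+ix^{-4}$, $x\ge1$. Write $z=x+iy$ and $\mathsf r=E/F$. We have $|\mathsf r|\le1$ and
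$$\mathsf r'=2i\Theta\mathsf r+g_+-g_-\mathsf r^2,\qquad V'/V=-i\Theta+g_-\mathsf r .$$

For $x\ge1$, integrate the first equation vertically from the real axis. This gives $|\mathsf r|\le e^{-2Ny}+Cx^2/\sqrt N$. For $y\le x^{-4}$, the second equation then yields
$$\Big|\log\frac{|V(z)|}{|V(x)|}-Ny\Big|\lesssim x^2\sqrt N\min\{y,1/N\}+x^4y\lesssim1 .$$
Hence
$$|V(z)|\asymp e^{Ny}|V(x)|,\qquad|w(z)|\asymp w(x)\qquad(x\ge1,\ 0\le y\le x^{-4}).\tag{D.5}$$

For $0\le x\le1$ and $1/N\le y\le1$, integrate vertically from height $y/2$ instead. This gives
$$|\mathsf r|\lesssim\frac1{Ny}+\frac1{\sqrt N},\qquad|V'/V+iN|\lesssim1+\frac1{Ny^2}.\tag{D.6}$$
By Lemma B.3, $|V(1)|\asymp1$. Integrating from $1+i$ to $i$, and then downwards, we obtain
$$|V(z)|\asymp e^{Ny}\qquad\text{on }[i,1+i]\cup[i/N,i].\tag{D.7}$$

*Step 4: low frequencies.* Let $\xi=N-t$ with $1\le t\le N$. Put
$$\mathcal C(z)=\int\frac{P(u)w(u)}{u-z}\,du .$$
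By orthogonality, $F(z)\mathcal C(z)=\int FPw\,(u-z)^{-1}du$. At $z=i$ this equals $\tau(1)+G_P(1)=O(1)$. For $z\in\Gamma$, it differs from that value by at most
$$|z-i|\,G(1)\sup_{u\in\mathbb R}\frac{|u-i|}{|u-z|}\lesssim|z|^6 .$$
Thus $|\mathcal C(z)|\lesssim|z|^6/|F(z)|$ on $\Gamma$.

By (B.1),
$$M(\xi)-1=Q(0)\int\frac{j_\nu(\xi u)-1}u\,P(u)w(u)\,du .$$
Represent the entire function $(j_\nu(\xi u)-1)/u$ by Cauchy's formula on $\Gamma$ and its reflections in the two axes. The term $-1/z$ contributes zero, as one sees by closing the upper and lower contours away from the real axis. On $\Gamma$ we have $|j_\nu(\xi z)|\lesssim(1+\xi)^{-\gamma}e^{\xi y}$. By (D.5) and (D.7),
$$|M(\xi)-1|\lesssim\Big(\frac N{1+\xi}\Big)^\gamma\Big(e^{-t}+\int_1^\infty e^{-t/x^4}\frac{x^6}{|F(x)|}\,dx\Big).$$

Fix an integer $k>\gamma+4$. We have $e^{-t/x^4}\lesssim x^{4k}t^{-k}$ and $N/(1+\xi)\le1+t$. For large $n$, Cauchy–Schwarz and Lemma B.1(b) give $\int_1^\infty x^{4k+6}|F|^{-1}dx\lesssim1$. Therefore $|M(\xi)-1|\lesssim t^{\gamma-k}$. In particular, $M(\xi)\ge1/2$ for $0\le\xi\le N-T$, with $T$ a sufficiently large constant.

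*Step 5: high frequencies.* Let $\xi=N+t$ with $t\ge1$. In terms of the Hankel function,
$$M(\xi)=2\,\Gamma(\nu+1)(2/\xi)^\nu\operatorname{Re}\int_0^\infty H^{(1)}_\nu(\xi z)\,z^{\nu+1}q(z)K(z)\,dz .$$
Deform the path to $[0,i]$ followed by the contour $\Gamma$. This is allowed because $K$ is analytic and decays exponentially in the region between the paths.

On $\Gamma$, use $|H_\nu^{(1)}(\xi z)|\lesssim|\xi z|^{-1/2}e^{-\xi y}$ and $|P|\le|F|$. By (D.5) and (D.7), the integral over $\Gamma$ is at most a constant times
$$\xi^{-1/2}N^\gamma\Big(e^{-t}+\int_1^\infty e^{-t/x^4}\,|V(x)|\sqrt{K(x)}\,\frac{dx}x\Big)\lesssim\xi^{-1/2}N^\gamma t^{-k}.\tag{D.8}$$
The last inequality uses Cauchy–Schwarz and $G(1)\lesssim1$.

Let $\mathsf K_\nu$ be the modified Bessel function of the second kind. Since $H_\nu^{(1)}(is)=\frac2\pi i^{-\nu-1}\mathsf K_\nu(s)$, the real part of the integral over $[0,i]$ is
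$$\frac2\pi\int_0^1\mathsf K_\nu(\xi y)\,y^{\nu+1}\,q(iy)\,e^{-v_0(iy)}(\sin y-y\cos y)\,dy .\tag{D.9}$$
Every factor is positive. Indeed, $v_0(iy)$ is real and bounded, $\sin y-y\cos y\gtrsim y^3$, and $\mathsf K_\nu(s)\gtrsim s^{-1/2}e^{-s}$. Also $q(iy)\ge q(0)>0$, because $q$ is even with real zeros.

We claim that $q(iy)\gtrsim N^\gamma e^{Ny}$ on $[0,1]$. For $y\ge C/N$ with $C$ large, (D.6) gives $|P|\asymp|F|$, and the claim follows from (D.7). For $y\le C/N$, it follows from $q(0)=Q(0)^2N/(d+2)$.

Hence (D.9) is at least
$$c\,\xi^{-1/2}N^\gamma\int_0^1e^{-ty}y^{\gamma+3}dy\gtrsim\xi^{-1/2}N^\gamma t^{-\gamma-4}.$$
This dominates (D.8) for $t\ge T$, after enlarging $T$. Therefore
$$M(\xi)\gtrsim(N/\xi)^\gamma\,t^{-\gamma-4}\ge\xi^{-d-5}\qquad(\xi\ge N+T).$$
Together with (D.3) and Step 4, this proves the required bound when $n\to\infty$.

*Step 6: bounded degree.* We may now assume that $n$ is fixed. Then $q$ converges coefficientwise, and $M$ converges uniformly to the symbol $M_\infty$ of $K_\infty$.

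Use the contour of Step 5. The integral over $\Gamma$ is $O(\xi^{-1/2-k})$, since $qK$ decays exponentially there, uniformly along the sequence. Since $q(iy)\ge q(0)\gtrsim1$, the expression (D.9) is at least $c\,\xi^{-1/2-\gamma-4}$. Thus $M(\xi)$ and $M_\infty(\xi)$ are at least $c\,\xi^{-d-5}$ beyond a fixed frequency.

By Theorem 5.1, $M_\infty$ is nonincreasing, so it is strictly positive everywhere. Uniform convergence handles the remaining compact interval. ∎

**Proof of Theorem 6.1.** The kernels in Proposition 6.2 satisfy $-\log K_\lambda\le r^2/2+r^3/6\le r$ on $[0,1]$. Their slope is therefore at most $1$.

*Part 2.* Take
$$\lambda=8\sum_{j\ge j_0}4^{-j}W(2^{j+1})\,\delta_{2^j}.$$
By the hypothesis on $W$, we have $\int s^{-1}d\lambda\le\varepsilon$ for large $j_0$. Since $\int_0^sy^3(y^2+s^2)^{-1}dy\ge s^2/8$, it follows that $v_0(r)\ge W(2^{j+1})\ge W(r)$ on $[2^j,2^{j+1}]$ for $j\ge j_0$. Proposition 6.2 applies.

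*Part 1.* Take $\lambda=\varepsilon R\,\delta_R$, and put $\Omega=\varepsilon R^3$. The dilated kernel is
$$K_R(u)=K_\lambda(Ru)=(1+Ru)\,e^{-Ru-\Omega\phi(u)},\qquad\phi(u)=\int_0^u\frac{s^3\,ds}{1+s^2}.$$
By Proposition 6.2, all its symbols satisfy $M(\xi)\ge\varepsilon(1+\xi)^{-d-5}$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. We compare $K_R$ with $\chi K_R$ for $n\le c\,\Omega$, where $c$ is small and $R$ is large. Put $\beta=\phi(\frac12)/5$.

Since $\phi$ is convex,
$$(1+u)^{2n}K_R(u)\le e^{-4\beta\Omega-u}\qquad(u\ge\tfrac12).\tag{D.10}$$
The Gram matrices of $1,u,\dots,u^{n-1}$ for the two weights therefore differ by at most $e^{-3\beta\Omega}$ in norm.

Choose $u_0<\frac12$ with $\phi(u_0)=\beta/2$. On $[u_0/2,u_0]$, both kernels are at least $e^{-R-\beta\Omega/2}$. The coefficient norm of a polynomial of degree less than $n$ is at most $C^n$ times its $L^2$ norm on this interval. For small $c$, both Gram matrices thus have least eigenvalue at least $e^{-\beta\Omega}$.

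Let $q,\bar q$ be the polynomials (3.1) for $K_R,\chi K_R$. Their coefficient vectors are the first columns of the inverse Gram matrices. These vectors have norm at most $e^{\beta\Omega}$ and differ by at most $e^{-\beta\Omega}$.

Up to a dimensional constant, the difference $M-\bar M$ of the symbols is the Fourier transform on $\mathbb R^{d+2}$ of
$$\Phi=(q-\bar q)\chi K_R+q(1-\chi)K_R .$$
We have $(1+r)e^{-r}=a_1(r^2)+r^3a_2(r^2)$ with $a_1,a_2$ entire. Hence $\Phi=\Phi_1+|u|^3\Phi_2$, where $\Phi_1$ is a Schwartz function and $\Phi_2$ is smooth and supported in the unit ball. By (D.10) and the coefficient bounds, each fixed Schwartz seminorm of $\Phi_1$ and $\Phi_2$ is at most $R^Ce^{R-\beta\Omega}$.

The Fourier transform of $|u|^3\Phi_2$ on $\mathbb R^{d+2}$ is $O((1+\xi)^{-d-5})$, with a constant controlled by finitely many such seminorms. Since $\Omega=\varepsilon R^3$, for large $R$ we obtain
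$$|M(\xi)-\bar M(\xi)|\le e^{-\beta\Omega/2}(1+\xi)^{-d-5}<\varepsilon(1+\xi)^{-d-5}.$$
Thus $\bar M>0$ whenever $p\le c\varepsilon R^3$. The kernel $K_\lambda(r)\chi(r/R)$ has all the stated properties. ∎
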